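# Reversing the Relative Entropy Permits Geometric Cooling in Nonconvex Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization with relative entropy regularization is studied as a training process. The distribution $P$ of the models follows the Wasserstein gradient flow of the regularized risk while the regularization factor is lowered to zero. With the regularizer $\mathsf D(P\|Q)$ (Type-I), this is simulated annealing, which in general requires logarithmic cooling. The main result is that with $\mathsf D(Q\|P)$ (Type-II), the factor can decrease like $e^{-\gamma t}$. For every smooth risk on a closed manifold, every tolerance, and all small $\gamma$, the probability of missing the global minimum by more than the tolerance is $O(e^{-\gamma t})$. If the global minimizers are nondegenerate, the excess risk itself decays exponentially, at an explicit rate with no exponential dependence on barrier heights. Each spurious well has a critical cooling rate, below which it empties and above which it retains mass forever. Finally, the worst-case time to reach excess risk $\epsilon$ in dimension $d$ is $\epsilon^{-\max\{2,d/2\}+o(1)}$ for Type-II and at least $e^{c/\epsilon}$ for Type-I. For $d\ge4$, no smooth $f$-divergence improves on the Type-II exponent.

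## I. Introduction

Empirical risk minimization (ERM) is often relaxed to an optimization over probability measures $P$ on the set of models, with a penalty that keeps $P$ close to a reference measure $Q$. ERM with relative entropy regularization (ERM-RER) comes in two forms. Type-I uses $\mathsf D(P\|Q)$ and is solved by a Gibbs measure [2]. Type-II uses $\mathsf D(Q\|P)$. Daunas, Esnaola, Perlaza, and Poor [1] obtained for it the density $\lambda/(\beta+\mathsf L)$ with respect to $Q$, where $\mathsf L$ is the empirical risk, $\lambda$ the regularization factor, and $\beta$ a normalization constant. They also showed that each problem turns into the other after a transformation of the risk. This leaves open whether reversing the relative entropy achieves anything that Type-I regularization cannot.

### A. Motivation

A regularized problem is useful only if its solution can be reached, and the unknown normalization constant is identified in [3] as a central obstacle. The Wasserstein gradient flow [4] avoids this constant, because it moves each model using only the risk and the density near that model.

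For Type-I, the flow is the Langevin dynamics, and lowering $\lambda$ along it is simulated annealing. Leaving a well of depth $H$ takes a time of order $e^{H/\lambda}$. Global convergence therefore requires, in general, that $\lambda$ decrease no faster than a multiple of $1/\log t$ [5], [6], and the excess risk then decays logarithmically; see also [7]. Schedules tuned to a finite horizon give failure probabilities that are polynomial in the horizon [8].

The formula in [1] suggests a different behavior for Type-II. Since $\beta\ge-\min\mathsf L$, the ratio of the Type-II densities at two suboptimal models stays bounded as $\lambda$ decreases. The pass leading out of a spurious well thus empties no faster than the well itself. A fixed fraction of the mass in the well might then leave per unit of time, however small $\lambda$ is.

The closest earlier work is that of Bolte, Miclo, and Villeneuve [9], who proposed annealing with general $f$-divergences. They proved convergence on the circle under polynomial schedules, for generators that are power-like near zero and quadratic at infinity. Le and Miclo [10] obtained polynomial schedules on finite sets. Both works track the regularized minimizer by means of a functional inequality. That method does not transfer directly to Type-II. When $d\ge3$ and the minimizers are nondegenerate, the constant $\beta$ ceases to exist for small $\lambda$ [1, Lemma 5], and related diffusion equations form point masses [11].

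Faster convergence is known when further mechanisms are added. These include a control field computed from the whole curve of regularized minimizers [12], [13], birth and death of particles [14], attraction to a global weighted mean [15], and noise that vanishes at a known optimal value [16]. None of them is used here.

### B. Contributions

This paper proves that the Type-II flow admits geometric cooling and converges globally at an exponential rate, in every dimension. No earlier result of this kind for an uncontrolled annealed gradient flow is known to the author. The proof does not track a minimizer. It replaces $\beta$ by a function of the model, whose evolution under geometric cooling is autonomous, and bounds that function uniformly in time. The tools are the monotone method for parabolic equations [17] and the truncation method of De Giorgi and Stampacchia [18].

Section II defines the flows, and Section III gives the main result. Section IV establishes the critical cooling rate. Section V gives a dimension-free bound, which extends to nonsmooth risks. Section VI compares worst-case training times, and Section VII discusses the scope of the results.

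## II. Empirical Risk Minimization

Fix a dataset $((x_1,y_1),\ldots,(x_n,y_n))$, a predictor $\varphi$, and a loss $\ell$. The empirical risk of a model $\theta\in\mathcal M$ and the expected empirical risk of a probability measure $P$ are

$$
\mathsf L(\theta)=\frac1n\sum_{i=1}^n\ell(\varphi(\theta,x_i),y_i),\qquad \mathsf R(P)=\int\mathsf L\,dP.
$$

Except in Section V-B, the following assumptions are in force:

- $\mathcal M$ is a compact connected Riemannian manifold of dimension $d$ without boundary, such as a sphere of normalized weights.
- The probability measure $Q$ has a smooth positive density.
- $\mathsf L$ is smooth, nonconstant, and scaled to take values in $[0,1]$.

Smooth means $C^\infty$. The minimum risk, the Rashomon sets, and their probabilities are denoted by

$$
\delta^\star=\min\mathsf L,\qquad \mathcal L(\delta)=\{\mathsf L\le\delta\},\qquad q(\delta)=Q(\mathcal L(\delta)).
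$$

Let $-\operatorname{div}_Q$ be the adjoint of $\nabla$ in $L^2(Q)$, and set

$$
\Delta_Q=\operatorname{div}_Q\nabla,\qquad b=\max|\Delta_Q\mathsf L|>0.
$$

Norms are taken with respect to $Q$. Let $C_Q$ and $S_Q$ be the smallest constants such that every Lipschitz function $v$ with mean $\bar v$ satisfies

$$
\|v-\bar v\|_2^2\le C_Q\|\nabla v\|_2^2,\qquad \|v-\bar v\|_{2+2/d}^2\le S_Q\|\nabla v\|_2^2. \tag{1}
$$

By the Poincaré and Sobolev inequalities, $C_Q\le S_Q<\infty$. Neither constant depends on the data.

A *generator* is a smooth function $f$ on $(0,\infty)$ with $f''>0$ and $f(1)=f'(1)=0$. A *schedule* is a smooth positive function $t\mapsto\lambda_t$.

**Definition 1 (Regularized flow).** The flow with generator $f$ and schedule $\lambda_t$ is the family of measures $dP_t=\rho_t\,dQ$, where $\rho_0=1$ and

$$
\partial_t\rho=\operatorname{div}_Q\big(\rho\,\nabla(\mathsf L+\lambda_tf'(\rho))\big). \tag{2}
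$$

This is the Wasserstein gradient flow of $\mathsf R(P)+\lambda_t\int f(dP/dQ)\,dQ$ started at $Q$. Up to a change of time, it is the equation considered in [9]. Here the drift $-\nabla\mathsf L$ has coefficient one, so time is measured in the units of ordinary gradient descent.

**Lemma 1.** The following statements hold for every generator and schedule.

(a) For each smooth positive $\rho_0$, equation (2) has a unique smooth positive solution for all $t\ge0$. It conserves mass and satisfies

$$
e^{-bt}\min\rho_0\le\rho_t\le e^{bt}\max\rho_0.
$$

(b) Let $\rho$ be such a solution. If $u$ is smooth and positive, $E\ge0$ is continuous, and

$$
\partial_tu\le\operatorname{div}_Q\big(u\,\nabla(\mathsf L+\lambda_tf'(u))\big)+E
$$

on $[t_0,T]\times\mathcal M$, then

$$
\int(u_T-\rho_T)_+\,dQ\le\int(u_{t_0}-\rho_{t_0})_+\,dQ+\int_{t_0}^T\!\!\int E\,dQ\,dt.
$$

*Proof:* See Appendix A. ∎

### A. The Type-I ERM-RER Flow

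The generator $f(u)=u\log u-u+1$ gives the regularizer $\mathsf D(P\|Q)$ and the equation

$$
\partial_t\rho=\operatorname{div}_Q(\rho\nabla\mathsf L+\lambda_t\nabla\rho).
$$

All models diffuse at the same temperature $\lambda_t$.

### B. The Type-II ERM-RER Flow

The generator $f(u)=u-1-\log u$ gives the regularizer $\mathsf D(Q\|P)$ and the equation

$$
\partial_t\rho=\operatorname{div}_Q\Big(\rho\nabla\mathsf L+\frac{\lambda_t}{\rho}\nabla\rho\Big). \tag{3}
$$

The temperature is now $\lambda_t/\rho$, which is higher in sparsely populated regions. In Sections III to V, the schedule is

$$
\lambda_t=2e^{-\gamma t}, \tag{4}
$$

and $\gamma>0$ is called the *cooling rate*. Define

$$
h=\frac{\lambda_t}{\rho},\qquad w=\frac1h,\qquad \psi=\mathsf L-h. \tag{5}
$$

Then $\psi<\mathsf L$ and $\rho=\lambda_t/(\mathsf L-\psi)$. Thus $-\psi$ is a local version of the normalization constant $\beta$ in [1].

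**Lemma 2.** Under (4), every smooth positive solution of (3) satisfies

$$
\partial_tw=\gamma w+\operatorname{div}_Q(w\nabla\psi)=\gamma w+\operatorname{div}_Q(w\nabla\mathsf L)+\Delta_Q\log w \tag{6}
$$

and

$$
\partial_t\psi=h(\Delta_Q\psi+\gamma)-\nabla h\cdot\nabla\psi. \tag{7}
$$

If $\rho_0=1$, then $0<h\le3$ at all times.

*Proof:* Equation (3) reads $\partial_t\rho=\operatorname{div}_Q(\rho\nabla\psi)$. Substituting $\rho=\lambda_tw$ gives (6), and $\partial_t\psi=h^2\partial_tw$ gives (7). The term $\gamma h$ in (7) is positive, so the minimum principle yields $\psi\ge\min\psi_0\ge-2$. Hence $h=\mathsf L-\psi\le3$. ∎

The regularization factor does not appear in (6) or (7). Only the cooling rate remains.

## III. Global Convergence of the Type-II ERM-RER Flow

The main result is the following.

**Theorem 1.** The Type-II flow with cooling rate $\gamma$ has these properties.

(a) For every $\delta>\delta^\star$, there are $\gamma_0>0$ and $C<\infty$ such that, for all $\gamma<\gamma_0$ and $t\ge0$,

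$$
P_t(\mathcal L(\delta))\ge1-Ce^{-\gamma t}.
$$

(b) If $\mathsf L$ has no critical value in $(\delta^\star,\delta^\star+\alpha]$ for some $\alpha>0$, then $\mathsf R(P_t)\to\delta^\star$ for all sufficiently small $\gamma$.

(c) Suppose that, for some $\alpha>0$ and $\mu\in(0,b]$,

$$
|\nabla\mathsf L|^2\ge\mu(\mathsf L-\delta^\star)\quad\text{on }\mathcal L(\delta^\star+\alpha), \tag{8}
$$

and that

$$
\gamma<\min\left\{\frac\mu2,\ \frac{q(\delta^\star+\alpha/2)}{S_Q}\left(\frac{\mu\alpha}{16(2d+3)b}\right)^2\right\}. \tag{9}
$$

Then, for all $t\ge0$,

$$
\mathsf R(P_t)-\delta^\star\le\frac{4b}{\mu}(5+\gamma t)\,e^{-\gamma t}. \tag{10}
$$

The hypothesis of (b) holds for all Morse functions and all real-analytic risks, since these have finitely many critical values. Condition (8) is a Polyak–Łojasiewicz inequality near the global minimizers only, and it holds whenever they are nondegenerate. Elsewhere the risk may have any number of local minima, saddles, and plateaus.

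The proof rests on two lemmas. The first shows that one thin band of noncritical values confines $\psi$ for all time.

**Lemma 3.** Let $\delta>\delta^\star$ and $\sigma>0$ satisfy

$$
|\nabla\mathsf L|^2\ge4b\sigma\quad\text{on }\{\delta\le\mathsf L\le\delta+2\sigma\}, \tag{11}
$$

and let

$$
\gamma<\min\left\{\frac b2,\ \frac{q(\delta)\,\sigma^2}{(4d+6)^2S_Q}\right\}. \tag{12}
$$

Then $\psi_t<\delta+\sigma$ on $\mathcal M$ for all $t\ge0$. In particular,

$$
\rho_t\le\frac{\lambda_t}{\mathsf L-\delta-\sigma}\quad\text{on }\{\mathsf L>\delta+\sigma\}. \tag{13}
$$

*Proof:* See Appendix B. ∎

The second lemma shows that the risk decreases as under gradient descent, up to an exponentially small error.

**Lemma 4.** For every $\gamma>0$,

$$
\frac{d}{dt}\mathsf R(P_t)\le-\int|\nabla\mathsf L|^2dP_t+b\lambda_t\Big(\frac12+\gamma t\Big).
$$

*Proof:* Integrating (3) against $\mathsf L$ and using $\int\Delta_Q\mathsf L\,dQ=0$ gives

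$$
\frac{d}{dt}\mathsf R(P_t)=-\int|\nabla\mathsf L|^2dP_t+\lambda_t\int\log(3w)\,\Delta_Q\mathsf L\,dQ.
$$

By Lemma 2, $\log(3w)\ge0$. By Jensen's inequality, its integral is at most $\log(3/\lambda_t)\le\frac12+\gamma t$. ∎

*Proof of Theorem 1:* For (a), Sard's theorem provides a regular value $\delta'\in(\delta^\star,\delta)$. By compactness, (11) holds at $\delta'$ for all small $\sigma$. Choose such a $\sigma$ with $\delta'+2\sigma\le\delta$. For small $\gamma$, Lemma 3 gives $\rho_t\le\lambda_t/\sigma$ outside $\mathcal L(\delta)$. This proves (a) with $C=2/\sigma$.

For (b) and (c), apply Lemma 3 with $\delta=\delta^\star+\alpha/2$ and $\sigma\le\alpha/8$. In case (b), condition (11) holds for small $\sigma$, and (12) then holds for small $\gamma$. In case (c), take $\sigma=\mu\alpha/(8b)$, so that (8) implies (11) and (9) implies (12). In both cases, (13) gives

$$
(\mathsf L-\delta^\star)\rho_t\le\tfrac83\lambda_t\quad\text{outside }\mathcal L(\delta^\star+\alpha). \tag{14}
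$$

Write $r(t)=\mathsf R(P_t)-\delta^\star$. In case (c), (8) and (14) yield $\int|\nabla\mathsf L|^2dP_t\ge\mu(r-\frac83\lambda_t)$. Since $\mu\le b$, Lemma 4 gives

$$
r'\le-\mu r+2b(4+\gamma t)e^{-\gamma t}.
$$

Integration, with $r(0)\le1$, gives

$$
r(t)\le e^{-\mu t}+\frac{2b(4+\gamma t)}{\mu-\gamma}e^{-\gamma t},
$$

and (10) follows from $\gamma<\mu/2$.

In case (b), fix $\eta>0$. By compactness, there is $\mu_\eta>0$ such that $|\nabla\mathsf L|^2\ge\mu_\eta(\mathsf L-\delta^\star-\eta)$ on $\mathcal L(\delta^\star+\alpha)$. Lemma 4 and (14) then give $r'\le-\mu_\eta(r-\eta)+o(1)$ as $t\to\infty$. Hence $\limsup r\le\eta$, and $\eta$ is arbitrary. ∎

The exponent in (10) is exact, because $\rho_t\ge\lambda_t/3$ implies $r(t)\ge\frac23e^{-\gamma t}r(0)$. No generator and no schedule can give superexponential decay, because Lemma 1(a) implies $r(t)\ge e^{-bt}r(0)$.

The constants in (9) need not be known. Under (8), choosing $\gamma=1/\log T$ for a horizon $T$ gives $r(T)\le\exp(-(1-o(1))T/\log T)$ as $T\to\infty$.

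## IV. The Critical Cooling Rate

For Type-I, the depth of a well determines a critical constant $c$ in the schedule $c/\log t$ [5], [6]. For Type-II, the corresponding threshold lies among the geometric schedules.

**Definition 2 (Spurious well).** A spurious well is a connected component $\mathcal U$ of a set $\{\mathsf L<c\}$ such that $\inf_{\mathcal U}\mathsf L>\delta^\star$.

**Theorem 2.** For every spurious well $\mathcal U$, there is $\gamma_{\mathcal U}\in(0,\infty)$ such that the Type-II flow satisfies the following.

(a) If $\gamma<\gamma_{\mathcal U}$, then $P_t(\mathcal K)=O(e^{-\gamma t})$ for every compact $\mathcal K\subset\mathcal U$.

(b) If $\gamma>\gamma_{\mathcal U}$, then $\liminf_{t\to\infty}P_t(\mathcal U)>0$.

*Proof:* See Appendix C. ∎

An upper limit on the cooling rate, as in Theorem 1, is therefore necessary whenever a spurious well exists.

## V. The Expected Empirical Risk

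### A. A Dimension-Free Bound

The rate in (9) depends on derivatives of the risk. For a prescribed accuracy, this dependence can be removed, along with the explicit dependence on $d$. For $\delta\in(\delta^\star,\max\mathsf L)$, let

$$
\Lambda(\delta)=\inf_v\ \frac{1}{\|v\|_2^2}\int_{\{\mathsf L>\delta\}}\frac{|\nabla v|^2}{\mathsf L-\delta}\,dQ,
$$

where $v$ ranges over the nonzero Lipschitz functions that vanish on $\mathcal L(\delta)$. For any function vanishing on that set, the Cauchy–Schwarz inequality gives $\bar v^2\le(1-q(\delta))\|v\|_2^2$, that is,

$$
\|v-\bar v\|_2^2\ge q(\delta)\|v\|_2^2. \tag{15}
$$

Since $\mathsf L-\delta\le1$, it follows that $\Lambda(\delta)\ge q(\delta)/C_Q$.

**Theorem 3.** Let $\delta\in(\delta^\star,\max\mathsf L)$, $\epsilon\in(0,1)$, and $J=\lceil2\log(20/\epsilon)\rceil$. If

$$
\gamma\le\frac{\Lambda(\delta)\,\epsilon^2}{11J^3}, \tag{16}
$$

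then the Type-II flow satisfies, for all $t\ge0$,

$$
\mathsf R(P_t)\le\delta+\epsilon+3e^{-\gamma t}. \tag{17}
$$

*Proof:* See Appendix D. ∎

Up to powers of $\log(1/\epsilon)$, the risk $\delta+2\epsilon$ is thus reached in time $C_Q/(\epsilon^2q(\delta))$. This bound depends on the data only through the probability of the Rashomon set.

### B. Nonsmooth Empirical Risks

Losses such as the zero-one loss have no useful gradient, but they can be treated by replacing transport with jumps. In this subsection, $(\mathcal M,Q)$ is any probability space and $\mathsf L:\mathcal M\to[0,1]$ is measurable. Let $K$ be a Markov kernel that is reversible with respect to $Q$ and has spectral gap $\nu>0$, so that for all bounded measurable $v$,

$$
\mathcal E(v):=\frac12\iint(v(\theta)-v(\theta'))^2K(\theta,d\theta')\,Q(d\theta)\ge\nu\|v-\bar v\|_2^2.
$$

Keep (4) and (5), and let a model jump from $\theta$ to $\theta'$ at rate $(\psi(\theta)-\psi(\theta'))_+K(\theta,d\theta')$. The density starts at $\rho_0=1$ and solves

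$$
\partial_t\rho(\theta)=\int\Big[\rho(\theta')\big(\psi(\theta')-\psi(\theta)\big)_+-\rho(\theta)\big(\psi(\theta)-\psi(\theta')\big)_+\Big]K(\theta,d\theta'). \tag{18}
$$

**Theorem 4.** Equation (18) has a unique solution that is bounded above and away from zero on bounded time intervals. It satisfies the following.

(a) If $q(\delta)>0$ and (16) holds with $\nu q(\delta)$ in place of $\Lambda(\delta)$, then (17) holds.

(b) Suppose that $\mathcal M$ is finite, $Q$ has full support, and $\mathsf L$ is nonconstant. Let $\alpha$ be the difference between the two smallest distinct values of $\mathsf L$, and let $m=\lceil\log(1/\min_\theta Q(\theta))\rceil$. If

$$
\gamma\le\frac{\nu\,q(\delta^\star)\,\alpha^2}{11m^2},
$$

then $\mathsf R(P_t)-\delta^\star\le4e^{-\gamma t}$ for all $t\ge0$.

*Proof:* See Appendix E. ∎

For the zero-one loss, $\alpha\ge1/n$.

## VI. Interplay Between the Relative Entropy Asymmetry and the Training Time

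Let $\mathcal M=\mathbb R^d/\mathbb Z^d$ and let $Q$ be uniform. Denote by $\mathcal S$ the class of smooth risks with values in $[0,1]$ whose Hessian has operator norm at most one.

**Definition 3 (Training time).** For a generator $f$, the training time $T_f(\epsilon)$ is the infimum of the times $T$ for which a single nonincreasing schedule achieves $\mathsf R(P_T)\le\delta^\star+\epsilon$ for every $\mathsf L\in\mathcal S$. The Type-I and Type-II training times are denoted by $T_{\mathrm I}$ and $T_{\mathrm{II}}$.

**Theorem 5.** There are positive constants $c$, $C$, and $\epsilon_0$, depending only on $d$, such that for all $\epsilon\in(0,\epsilon_0)$,

$$
c\,\epsilon^{-\max\{2,d/2\}}\le T_{\mathrm{II}}(\epsilon)\le C\,\epsilon^{-\max\{2,d/2\}}\log^5(1/\epsilon), \tag{19}
$$

whereas

$$
T_{\mathrm I}(\epsilon)\ge e^{c/\epsilon}. \tag{20}
$$

Moreover, every generator satisfies

$$
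T_f(\epsilon)\ge c\,\epsilon^{-d/2}. \tag{21}
$$

The lower bounds remain valid if the schedule may depend on the risk.

*Proof:* See Appendix F. ∎

Inequality (20) expresses the classical metastability of Langevin dynamics, and is included so that both flows are compared on the same class. In each fixed dimension, exchanging the arguments of the relative entropy changes the training time from exponential to polynomial in $1/\epsilon$. For $d\ge4$, Type-II is optimal among all generators up to logarithmic factors.

## VII. Final Remarks

Although the two ERM-RER problems can be transformed into each other, their gradient flows behave very differently. Type-I must be cooled logarithmically. Type-II can be cooled geometrically, and under (8) it converges to the global minimum at an exponential rate. The reason is that multiplying the density by a constant changes $\mathsf D(Q\|P)$ only by an additive constant, which removes $\lambda_t$ from the equation for $\rho/\lambda_t$.

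The results have three limitations. First, they concern the evolution of a density in continuous time. An implementation with finitely many particles must estimate that density, and this is not analyzed here. Second, the probability of the Rashomon set can be exponentially small in $d$, and (21) shows that no generator avoids the curse of dimensionality. Third, the guarantees are for the empirical risk. A guarantee for the population risk requires a separate generalization bound.

## Appendix A: Proof of Lemma 1

Define $\Pi$ by $\Pi'(u)=uf''(u)$. Equation (2) becomes

$$
\partial_t\rho=\operatorname{div}_Q(\rho\nabla\mathsf L)+\lambda_t\Delta_Q\Pi(\rho).
$$

For (b), set $z=u-\rho$ and $a=\lambda_t\int_0^1\Pi'(\rho+sz)\,ds$. The function $a$ is smooth and positive, and

$$
\partial_tz\le\operatorname{div}_Q(z\nabla\mathsf L)+\Delta_Q(az)+E.
$$

Given a smooth $\phi_T$ with values in $[0,1]$, solve the linear backward equation

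$$
\partial_t\phi+a\Delta_Q\phi-\nabla\mathsf L\cdot\nabla\phi=0.
$$

The maximum principle gives $0\le\phi\le1$, and integration by parts gives $\frac{d}{dt}\int z\phi\,dQ\le\int E\,dQ$. Integrating in time and taking the supremum over $\phi_T$ proves (b). It also proves uniqueness in (a).

Existence uses the following classical fact [19, Ch. V], [20, Ch. 15]. On a closed manifold, the equation

$$
\partial_t\rho=\operatorname{div}_Q\big(a(t,\rho)\nabla\rho+\rho\nabla\mathsf L\big)
$$

with smooth initial datum has a smooth solution on $[0,T]$, provided that $a$ is smooth and lies between two positive constants.

Fix $T$. Modify $\Pi'$ outside the interval $[e^{-bT}\min\rho_0,\ e^{bT}\max\rho_0]$ so that this fact applies to $a=\lambda_t\Pi'$. Regard $a(t,\rho(t,\theta))$ as a given function of $(t,\theta)$. The solution then satisfies a linear parabolic equation whose zeroth-order coefficient is $\Delta_Q\mathsf L\in[-b,b]$. The maximum principle gives the bounds in (a), so the modification is never active. Mass is conserved because the equation is in divergence form. ∎

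## Appendix B: Proof of Lemma 3

The proof has four steps.

*Step 1: An increasing envelope.* Let $\hat\rho$ solve (3) with the same schedule and with $\hat\rho_0=2/(1+\mathsf L)\ge1$. Define $\hat h$, $\hat w$, and $\hat\psi$ by (5). Lemma 1(b) gives $\rho\le\hat\rho$, and hence $\psi\le\hat\psi$. It suffices to bound $\hat\psi$.

Since $\hat\psi_0\equiv-1$, equation (6) gives $\partial_t\hat w=\gamma\hat w>0$ at $t=0$. Since (6) is autonomous, $z=\partial_t\hat w$ solves the linear parabolic equation

$$
\partial_tz=\gamma z+\operatorname{div}_Q(z\nabla\mathsf L)+\Delta_Q(z/\hat w).
$$

The maximum principle gives $z\ge0$. With the hats omitted from now on, this says that

$$
-\operatorname{div}_Q(w\nabla\psi)\le\gamma w\quad\text{at all times}. \tag{22}
$$

Suppose, for a contradiction, that $\max\psi_t$ reaches $\delta+\sigma$. Let $T>0$ be the first such time.

*Step 2: A lower bound on the temperature.* It is claimed that

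$$
\psi-\delta<h\quad\text{on }[0,T]\times\mathcal M. \tag{23}
$$

The function $F=\psi-\delta-h=2\psi-\mathsf L-\delta$ is negative at $t=0$. If (23) fails, consider the first time in $(0,T]$ at which $F$ vanishes, and a point where it does. There, $h=\psi-\delta\in(0,\sigma]$ and $\mathsf L=\delta+2h$, so (11) applies.

This point is a spatial maximum of $F$, and $\partial_tF\ge0$ there. Consequently,

$$
\nabla\psi=\nabla h=\tfrac12\nabla\mathsf L,\qquad \Delta_Q\psi\le\tfrac b2,\qquad \partial_t\psi\ge0.
$$

However, (7), (11), and $\gamma<b/2$ give

$$
\partial_t\psi\le\sigma\Big(\frac b2+\gamma\Big)-\frac14|\nabla\mathsf L|^2<0.
$$

This contradiction proves (23).

*Step 3: An energy bound at every level.* For $k\ge\delta$, let $v_k=(\psi_T-k)_+$ and $p(k)=Q(\psi_T>k)$. On $\{\psi_T>k\}$, it holds that $w\ge1$, because $h=\mathsf L-\psi\le1$. On the same set, $wv_k\le1$ by (23). Multiplying (22) by $v_k$ and integrating therefore gives

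$$
\|\nabla v_k\|_2^2\le\int w|\nabla v_k|^2dQ\le\gamma\int wv_k\,dQ\le\gamma\,p(k). \tag{24}
$$

*Step 4: A bound on the maximum.* Write $q=q(\delta)$ and $A=2\sqrt{S_Q\gamma/q}$. Since $\psi<\mathsf L$, the function $v_k$ vanishes on $\mathcal L(\delta)$. Hence $q\bar v_k^2\le\|v_k-\bar v_k\|_2^2$. By (1) and (24),

$$
\|v_k\|_{2+2/d}\le(1+q^{-1/2})\sqrt{S_Q}\,\|\nabla v_k\|_2\le A\sqrt{p(k)}.
$$

Let $V(k)=\int v_k\,dQ=\int_k^\infty p(s)\,ds$. Hölder's inequality gives

$$
V(k)\le A\,p(k)^{(2d+3)/(2d+2)}.
$$

The function $V$ is Lipschitz and satisfies $V'=-p$ almost everywhere. It is positive on $[\delta,\delta+\sigma)$, because $\max\psi_T=\delta+\sigma$. On this interval, $(V/A)^{1/(2d+3)}$ therefore lies in $(0,1]$ and has derivative at most $-1/((2d+3)A)$ almost everywhere. It follows that

$$
\sigma\le(2d+3)A=(4d+6)\sqrt{S_Q\gamma/q},
$$

which contradicts (12). ∎

## Appendix C: Proof of Theorem 2

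Let $\mathcal U$ be a spurious component of $\{\mathsf L<c\}$. Then $c\le1$, since otherwise $\mathcal U=\mathcal M$. Set $\zeta=(c-\mathsf L)^3\mathbb 1_{\mathcal U}$. Because $\mathsf L=c$ on $\partial\mathcal U$, this function is of class $C^2$. With $C_0=3b+6\max|\nabla\mathsf L|^2$, it satisfies

$$
0\le\zeta\le1,\qquad \nabla\zeta\cdot\nabla\mathsf L\le0,\qquad |\Delta_Q\zeta|\le C_0\zeta^{1/3}.
$$

Let $N(t)=\int\zeta w\,dQ=\lambda_t^{-1}\int\zeta\,dP_t>0$. Lemma 2 and the inequality $\log s\le3s^{1/3}/e$ give $0\le\log(3w)\le2w^{1/3}$. From (6) and Jensen's inequality,

$$
N'=\gamma N-\int w\,\nabla\mathsf L\cdot\nabla\zeta\,dQ+\int\log(3w)\,\Delta_Q\zeta\,dQ\ \ge\ \gamma N-2C_0N^{1/3}.
$$

Equivalently, $e^{-2\gamma t/3}\big(N^{2/3}-2C_0/\gamma\big)$ is nondecreasing. Exactly one of the following alternatives therefore holds:

1. $N^{2/3}\le2C_0/\gamma$ at all times. Then conclusion (a) holds, because $\zeta$ has a positive minimum on each compact subset of $\mathcal U$.
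2. $N^{2/3}>2C_0/\gamma$ at some time. Then $\liminf e^{-\gamma t}N>0$, and conclusion (b) holds.

Let $\Gamma$ be the set of rates for which $N$ is bounded, which is the first alternative. Theorem 1(a), applied with $\delta\in(\delta^\star,\inf_{\mathcal U}\mathsf L)$, shows that $\Gamma$ contains all small rates. The value $N(0)$ does not depend on $\gamma$, so $\Gamma$ contains no rate above $2C_0N(0)^{-2/3}$.

Finally, let $\gamma<\gamma'$, with corresponding solutions $w^\gamma$ and $w^{\gamma'}$ of (6). The function $2e^{-\gamma't}w^\gamma$ equals one initially and is a subsolution of (3) for the schedule $2e^{-\gamma't}$. Lemma 1(b) gives $w^\gamma\le w^{\gamma'}$. Hence $\gamma'\in\Gamma$ implies $\gamma\in\Gamma$, and the theorem holds with $\gamma_{\mathcal U}=\sup\Gamma$. ∎

## Appendix D: Proof of Theorem 3

Write $\Lambda=\Lambda(\delta)$. For $k\ge\delta$, let $v_k=(\psi_t-k)_+$ and $p_t(k)=Q(\psi_t>k)$. The function $v_k$ vanishes on $\mathcal L(\delta)$, and $\rho\ge\lambda_t/(\mathsf L-\delta)$ on $\{\psi>k\}$. Therefore

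$$
\int v_k\,\partial_t\rho\,dQ=-\int\rho|\nabla v_k|^2dQ\le-\lambda_t\Lambda\|v_k\|_2^2. \tag{25}
$$

The remainder of the proof uses the dynamics only through the resulting bound on $\int v_k\,\partial_t\rho\,dQ$ and conservation of mass.

*Step 1: A one-sided entropy.* Let $\Phi(u)=u-1-\log u$ for $u>1$, and $\Phi(u)=0$ for $u\le1$. This function is nonnegative and of class $C^1$ on $\mathbb R$. Define

$$
u=\frac{(\mathsf L-k)\rho}{\lambda_t}=1+\frac{\psi-k}{h},\qquad G_k(t)=\lambda_t\int\Phi(u)\,dQ.
$$

Then $\{u>1\}=\{\psi>k\}$, and $G_k(0)=0$ because $\psi_0\le-1$. Moreover,

$$
\Phi'(u)(\mathsf L-k)=v_k,\qquad u\Phi'(u)-\Phi(u)=\log\max\{u,1\}.
$$

Differentiation gives

$$
G_k'=\int v_k\,\partial_t\rho\,dQ+\gamma\lambda_t\int_{\{\psi>k\}}\log u\,dQ. \tag{26}
$$

*Step 2: The source term.* Put $x=\lambda_tp_t(k)\le\lambda_t$. Since $u\le\rho/\lambda_t$, Jensen's inequality and the inequality $\log s\le2\sqrt s/e$ give

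$$
\lambda_t\int_{\{\psi>k\}}\log u\,dQ\le x\log\frac1x\le Jx+\frac2e\,e^{-J/2}\sqrt{\lambda_t}.
$$

Note that $\gamma\int_0^\infty\sqrt{\lambda_t}\,dt=2\sqrt2$, and define

$$
\eta=\frac{4\sqrt2}{e}e^{-J/2},\qquad X(k)=\eta+J\gamma\int_0^\infty\lambda_tp_t(k)\,dt\le\eta+2J.
$$

For $s>0$, it holds that $\|v_k\|_2^2\ge s^2p_t(k+s)$. Integrating (26) and using (25) gives, for every $T$,

$$
G_k(T)+\Lambda s^2\int_0^T\lambda_tp_t(k+s)\,dt\le X(k). \tag{27}
$$

*Step 3: Iteration over levels.* Take $s=\epsilon/(2J)$. By (16), $J\gamma/(\Lambda s^2)\le4/11<e^{-1}$. Letting $T\to\infty$ in (27) yields

$$
X(k+s)\le e^{-1}X(k)+\eta.
$$

After $J$ steps from $\delta$, the level $k=\delta+\epsilon/2$ satisfies

$$
X(k)\le2Je^{-J}+\frac{\eta}{1-e^{-1}}\le5e^{-J/2}\le\frac\epsilon4,
$$

where $Je^{-J/2}\le2/e$ was used. By (27), $G_k(t)\le\epsilon/4$ for all $t$.

Every real $u$ satisfies $u\le2\Phi(u)+2\log2$. Hence

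$$
\mathsf R(P_t)-k=\lambda_t\int u\,dQ\le2G_k(t)+2\lambda_t\log2\le\frac\epsilon2+3e^{-\gamma t},
$$

which is (17). ∎

## Appendix E: Proof of Theorem 4

*Existence.* Equation (18) is a locally Lipschitz differential equation on the open subset $\{\inf\rho>0\}$ of the Banach space of bounded measurable functions. Consider any initial datum in this set with $\psi_0\ge-2$.

On a compact interval of existence, let $H$ bound $h$, and set $j(t)=\inf\psi_t$. The identity $\partial_t\psi=\gamma h+(h/\rho)\partial_t\rho$ and (18) give $\partial_t\psi\ge-H(\psi-j)$. Thus

$$
e^{Ht}j(t)\ge j(0)+\int_0^tHe^{Hs}j(s)\,ds,
$$

and Gronwall's inequality gives $j(t)\ge j(0)$. Hence $-2\le\psi\le1$. This implies $\rho\ge\lambda_t/3$ and, by (18), $\sup\rho_t\le e^{3t}\sup\rho_0$. The solution is therefore global.

*Part (a).* By reversibility, every bounded measurable $v$ satisfies

$$
\int v\,\partial_t\rho\,dQ=-\iint\rho(\theta)\big(\psi(\theta)-\psi(\theta')\big)_+\big(v(\theta)-v(\theta')\big)K(\theta,d\theta')\,Q(d\theta).
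$$

Taking $v=1$ shows that mass is conserved. Now take $v=v_k=(\psi-k)_+$ with $k\ge\delta$, so that the integrand is nonnegative. Whenever $v_k(\theta)>v_k(\theta')$, it holds that $\psi(\theta)>k\ge0$, and hence $\rho(\theta)\ge\lambda_t$. In that case also $\psi(\theta)-\psi(\theta')\ge v_k(\theta)-v_k(\theta')$. Together with (15), this gives

$$
\int v_k\,\partial_t\rho\,dQ\le-\lambda_t\mathcal E(v_k)\le-\lambda_t\,\nu q(\delta)\|v_k\|_2^2. \tag{28}
$$

Appendix D now applies with (28) in place of (25).

*Part (b).* The equation for $w=\rho/\lambda_t$ is autonomous. Its right-hand side at $\theta$ is nondecreasing in $w(\theta')$ for each $\theta'\ne\theta$. By Kamke's comparison theorem [21, Ch. 3], a locally Lipschitz system with this property preserves the coordinatewise order.

As in Appendix B, it thus suffices to bound $\psi$ for the larger solution that starts from $\psi_0\equiv-1$. For this solution, $\partial_tw=\gamma w>0$ at $t=0$, so $w_s\ge w_0$ for all small $s$. Order preservation gives $w_{t+s}\ge w_t$, and therefore $\partial_t\rho\ge-\gamma\rho$ at all times.

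Let $\delta=\delta^\star$ and $q=q(\delta^\star)$. Suppose that $\max\psi_T=\delta+\alpha/2$ at some time $T$. Wherever $\psi_T>\delta$, it holds that $\mathsf L\ge\delta+\alpha$, so $h\ge\alpha/2\ge\psi_T-\delta$. With $p(k)=Q(\psi_T>k)$, inequality (28) then gives, for all $k\ge\delta$ and $s>0$,

$$
\nu q\,s^2p(k+s)\le\gamma\int wv_k\,dQ\le\gamma\,p(k).
$$

Take $s=\sqrt{e\gamma/(\nu q)}$. Since $p(\delta)<1$, it follows that $p(\delta+ms)<e^{-m}\le\min_\theta Q(\theta)$, so $p(\delta+ms)=0$. But $ms\le\alpha\sqrt{e/11}<\alpha/2$, which contradicts the choice of $T$.

Hence $\psi<\delta^\star+\alpha/2$ at all times. This implies $(\mathsf L-\delta^\star)\rho\le2\lambda_t$ everywhere, and integration proves (b). ∎

## Appendix F: Proof of Theorem 5

Throughout, $\epsilon$ is sufficiently small in terms of $d$.

### A. The Upper Bound in (19)

Let $\mathsf L\in\mathcal S$ and $\delta=\delta^\star+\epsilon/3$. If $\delta\ge\max\mathsf L$, every measure has the required accuracy. Otherwise, identify the torus with the cube $[-\frac12,\frac12]^d$ centered at a minimizer. Then $\mathsf L(\theta)-\delta^\star\le|\theta|^2/2$, so $\mathcal L(\delta)$ contains the ball of radius $r=\sqrt{2\epsilon/3}$. Set

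$$
I=\int_r^{\sqrt d}s^{3-d}\,ds.
$$

Let $v$ be Lipschitz and vanish on $\mathcal L(\delta)$. For a unit vector $\omega$, let $R(\omega)\le\sqrt d$ be the distance to the boundary of the cube in direction $\omega$. For almost every $\omega$ and all $\tau\le R(\omega)$, the Cauchy–Schwarz inequality gives

$$
v(\tau\omega)^2\le I\int_r^{R(\omega)}|\nabla v(s\omega)|^2s^{d-3}\,ds.
$$

Integrate against $\tau^{d-1}d\tau\,d\omega$. Since $\nabla v=0$ almost everywhere on $\mathcal L(\delta)$,

$$
\|v\|_2^2\le d^{d/2}I\int\frac{|\nabla v|^2}{|\theta|^2}\,dQ\le d^{d/2}I\int_{\{\mathsf L>\delta\}}\frac{|\nabla v|^2}{\mathsf L-\delta}\,dQ.
$$

Thus $\Lambda(\delta)\ge(d^{d/2}I)^{-1}$ uniformly over $\mathcal S$. Apply Theorem 3 with accuracy $\epsilon/3$, with the largest $\gamma$ that this lower bound allows, and at time $\gamma^{-1}\log(9/\epsilon)$. This gives

$$
T_{\mathrm{II}}(\epsilon)\le CI\epsilon^{-2}\log^4(1/\epsilon).
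$$

The integral $I$ is $O(1)$ for $d\le3$, $O(\log(1/\epsilon))$ for $d=4$, and $O(\epsilon^{2-d/2})$ for $d\ge5$. The upper bound follows.

### B. The Lower Bound (21)

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes at the origin and equals one outside the unit ball. On the cube, let

$$
\mathsf L(\theta)=4\epsilon\,\chi(\theta/r),\qquad r^2=4\epsilon\sup\|\nabla^2\chi\|.
$$

Then $\mathsf L\in\mathcal S$ and $\delta^\star=0$. Let $\mathcal B$ be the ball of radius $r$, and let $a=Q(\mathcal B)$. Then $a=O(\epsilon^{d/2})$ and $a\le\frac12$.

For every generator and schedule, Lemma 1(b) applies with $u\equiv1$ and $E=|\Delta_Q\mathsf L|\le d\,\mathbb 1_{\mathcal B}$. It gives

$$
P_T(\mathcal M\setminus\mathcal B)\ge1-a-daT.
$$

If $\mathsf R(P_T)\le\epsilon$, the left-hand side is at most $\frac14$. Hence $T\ge1/(4da)$, which proves (21).

### C. The Lower Bounds in (19) and (20)

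Let $\mathcal I=\{\theta:\theta_1\in[\frac13,\frac23]\}$. Fix a constant $H>0$ and smooth functions $W$ and $\chi$ of the first coordinate such that:

- $0\le\chi\le1$, $0\le W\le\frac12$, and $|W''|\le\frac12$;
- $W(0)=\chi(0)=0$, while $W=0$ and $\chi=1$ on $\mathcal I$;
- $W=H$ on a neighborhood of the support of $\chi'$.

Such a $W$ is obtained as a small multiple of a function with two flat-topped bumps. Put $\kappa=18\epsilon$ and $\mathsf L=W+\kappa\chi$. Then $\mathsf L\in\mathcal S$ and $\delta^\star=0$. Suppose that $\mathsf R(P_T)\le\epsilon$, which forces

$$
P_T(\mathcal I)\le\tfrac1{18}. \tag{29}
$$

Let $g$ be the inverse of $f'$, restricted to $(-\infty,0]$. Thus $g(s)=e^s$ for Type-I and $g(s)=1/(1-s)$ for Type-II. In both cases $g(-1)>\frac13$.

The function $u=g(-\mathsf L/\lambda_t)$ is at most one, is nonincreasing in time, and satisfies $\mathsf L+\lambda_tf'(u)=0$. Lemma 1(b) with $E=0$ gives

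$$
\rho_t\ge g(-\mathsf L/\lambda_t)\quad\text{for all }t. \tag{30}
$$

If $\lambda_T\ge\kappa$, then (30) gives $P_T(\mathcal I)>\frac19$, contrary to (29). There is therefore a first time $t_0\le T$ with $\lambda_{t_0}\le\kappa$.

On $[t_0,T]$, consider instead

$$
u=g(-1-W/\lambda_t).
$$

It satisfies $u_{t_0}\le\rho_{t_0}$. This is immediate if $t_0=0$, and otherwise follows from (30) and $\lambda_{t_0}=\kappa$. Moreover, $\partial_tu\le0$ and $\mathsf L+\lambda_tf'(u)=\kappa\chi-\lambda_t$. Since $W=H$ near the support of $\chi'$,

$$
\operatorname{div}_Q\big(u\,\nabla(\mathsf L+\lambda_tf'(u))\big)=\kappa\,g(-1-H/\lambda_t)\,\chi''.
$$

Lemma 1(b) thus applies with $E=\kappa\,g(-H/\kappa)|\chi''|$, and yields

$$
P_T(\mathcal I)\ge\frac19-\kappa\,g(-H/\kappa)\,\|\chi''\|_1\,T.
$$

Comparison with (29) gives

$$
T\ge\frac{1}{18\,\|\chi''\|_1\,\kappa\,g(-H/\kappa)}.
$$

For Type-I, $g(-H/\kappa)=e^{-H/\kappa}$, which proves (20). For Type-II, $g(-H/\kappa)\le\kappa/H$, so $T\ge c\epsilon^{-2}$. Together with (21), this proves the lower bound in (19). Neither of the two risks constructed above depends on the schedule, which proves the last assertion. ∎
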